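\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ten}[1]{(\R^{n})^{\otimes #1}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\erf}{erf}

\title{Determining Deep Permutation Equivariant Neural Networks\\ from $2k+1$ Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation equivariant neural network whose layers are tensor powers of $\R^n$ of order at most $k$ can be trained at one size $n$ and run at another. We show that, in a basis supplied by Schur--Weyl duality, the function that it computes at a single size $n\geq 2k+1$ determines the function that it computes at every size $n\geq 2k$. This holds for the tanh, sigmoid, SiLU and GELU activations, and for all depths, widths and weights. The threshold is sharp, and no other linear rule for carrying weights between sizes that respects the copying of entries has this property. Consequently, for a fixed architecture with bounded weights, the discrepancy between two networks on finitely many inputs of size $2k+1$ bounds their discrepancy on all bounded inputs, uniformly in the size.
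\end{abstract}

\section{Introduction}

Permutation equivariant neural networks are a standard tool for learning from sets \cite{zaheer}, graphs \cite{maron} and tables \cite{hartford}. One of their attractions is that the number of weights does not grow with the number $n$ of objects. Pearce-Crump \cite{pc} explained this through Schur--Weyl duality: once $n\geq 2k$, the weight matrices between tensor powers of order at most $k$ have a basis indexed by partition diagrams that do not depend on $n$. A network can therefore be trained on small inputs, where its tensors fit in memory, and then be run on large ones. However, training sees only the function that is computed at the training size, and many choices of weights give the same function. Whether these choices also give the same function at other sizes is a question about the deep network as a whole, and the linear theory does not answer it.

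Two lines of earlier work bear on this question: the transfer of networks between sizes, and the recovery of a network from its function. In the first, Levin and D\'iaz \cite{levindiaz} used representation stability to extend equivariant linear layers from one dimension to all others. Ruiz et al.\ \cite{ruiz}, Cai and Wang \cite{caiwang}, Herbst and Jegelka \cite{herbst} and Levin et al.\ \cite{transfer} compared the outputs of a network on inputs that approximate a common limit object. Their bounds become small as the training size tends to infinity. Yehudai et al.\ \cite{yehudai} showed that a ReLU message passing network can be correct on small graphs and wrong on large ones. In the second line, Sussmann \cite{sussmann}, Fefferman \cite{fefferman} and Vla\v{c}i\'c and B\"olcskei \cite{vlacic} proved, in increasing generality, that a tanh network is determined by its function up to the evident symmetries. Shahverdi et al.\ \cite{shahverdi} used results of this kind to show that identifiable equivariant networks are equivariant layer by layer, and Grohs and Tr\"odler \cite{grohs} studied stable sampling of tanh networks. These results concern one fixed input dimension.

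In this paper, we show that deep networks have a stable range, and that it begins exactly one step after the linear one. We describe a basis of weight matrices, indexed by partition diagrams, which we call the harmonic basis. If two networks of order $k$ are written in this basis and agree at one size $n\geq 2k+1$, then they agree at all sizes (Theorem~\ref{thm:main}). The threshold does not depend on the depth or the width, and the weights need not be generic. For example, a set network with mean pooling is determined by sets of three elements, and a graph network of order two is determined by weighted graphs on five vertices. We then show that the harmonic basis is forced on us (Theorem~\ref{thm:unique}), and derive a size generalisation bound that is uniform over all test sizes while the training size stays at $2k+1$ (Theorem~\ref{thm:bound}). For the bases that are in common use, one size is not enough, but a number of sizes that depends only on the architecture is (Theorem~\ref{thm:rational}).

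The proof has two parts. Differential algebra shows that neurons can cancel only when their inputs coincide up to sign. For tanh this is essentially the theorem of \cite{vlacic}; we know of no earlier proof for SiLU or GELU. Schur--Weyl duality then shows that every such coincidence at a size $n\geq2k+1$ persists at all sizes. In this way the duality, which was used in \cite{pc} to describe single layers, also governs the functions that are obtained by composing them.

\section{Schur--Weyl Duality and Harmonic Tensors}\label{sec:sw}

Throughout, $k\geq1$ is fixed, $[n]=\{1,\dots,n\}$, and a \textbf{size} is an integer $n\geq 2k$. Let $r,l\leq k$. We draw a set partition $\pi$ of $[l+r]$ as a diagram with $l$ vertices in the top row and $r$ in the bottom row. The \textbf{orbit basis} matrix $X_\pi$ has $(I,J)$-entry $1$ if the pattern of equalities in $(I,J)\in[n]^l\times[n]^r$ is exactly $\pi$, and $0$ otherwise. By the duality of Jones \cite{jones} and Martin \cite{martin}, in the form given in \cite{pc}, the $X_\pi$ are a basis of $\Hom_{S_n}(\Ten r,\Ten l)$. The \textbf{diagram basis} matrix of $\pi$ is the sum of the $X_\rho$ over all coarsenings $\rho$ of $\pi$.

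We need the other side of the duality, which is the decomposition of the layer spaces.

\begin{definition}
For a finite set $S$, let $M_S$ be the space of real functions on the injections $I\colon S\to[n]$, with the standard inner product. An injection $\alpha\colon T\to S$ gives the \textbf{pullback} $\alpha^*\colon M_T\to M_S$, where $(\alpha^*f)(I)=f(I\alpha)$. We write $\iota_T$ for the pullback along an inclusion $T\subseteq S$. The space $H_S$ of \textbf{harmonic tensors} is the orthogonal complement of $\sum_{T\subsetneq S}\iota_TM_T$ in $M_S$.
\end{definition}

Thus $H_\emptyset=\R$, and $f$ is harmonic when its sum over any one index, with the other indices fixed, is zero. We regard a set partition $\theta$ as the set of its blocks. A tuple with equality pattern $\theta$ is then an injection $\theta\to[n]$, and so
\begin{equation}\label{eq:patterns}
\Ten r=\bigoplus_{\theta\text{ a set partition of }[r]}M_\theta .
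\end{equation}

Let $J,J'\colon S\to[n]$ be injections with disjoint images. For $E\subseteq S$, let $J^E$ agree with $J'$ on $E$ and with $J$ elsewhere, and put
\begin{equation}
\Delta_{J,J'}=\sum_{E\subseteq S}(-1)^{|E|}\,\delta_{J^E},
\end{equation}
where $\delta_I$ is the indicator of $I$. This tensor is orthogonal to every function that ignores an index, so it is harmonic.

The next result is a form of Hoeffding's decomposition for sampling without replacement \cite{bloznelis}. We include a proof in order to have the exact range of $n$. We write $V^\nu$ for the irreducible representation of a symmetric group that is indexed by the integer partition $\nu$.

\begin{proposition}\label{prop:hoeffding}
Let $n\geq2k$ and $|S|=s\leq k$. Then
\begin{equation}\label{eq:hoeffding}
M_S=\bigoplus_{T\subseteq S}\iota_TH_T,
\qquad
H_S\cong\bigoplus_{\mu\vdash s}V^{(n-s,\mu)}\otimes V^\mu ,
\end{equation}
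where the second formula is an isomorphism of representations of $S_n\times S_s$.
\end{proposition}

\begin{proof}
For $\mu\vdash r$, say that $V^{(n-r,\mu)}$ has level $r$. By Young's rule \cite{sagan}, its multiplicity in $M_S$ is the number of standard tableaux of skew shape $(n-r,\mu)/(n-s)$. This is $0$ if $r>s$. It is $\binom sr\dim V^\mu$ if $r\leq s$, because $n\geq2s$ makes the first row of the skew shape share no column with $\mu$. When $r=s$, the multiplicity space is $V^\mu$ as a representation of $S_s$. Hence the second formula in \eqref{eq:hoeffding} says that $H_S$ is the part of $M_S$ of level $s$.

We use induction on $s$, the case $s=0$ being clear. Let $T\subsetneq S$ and $r=|T|$. The tensors $\Delta_{J,J'}$ span an $(S_n\times S_r)$-submodule of $H_T$. For fixed $J,J'$, the tensors $\Delta_{J\gamma,J'\gamma}$, $\gamma\in S_r$, have disjoint supports, so this submodule contains the regular representation of $S_r$. By induction it contains every summand of $H_T$. Therefore the $\Delta_{J,J'}$ span $H_T$.

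Suppose that $\sum_{T\subsetneq S}\iota_Th_T=0$ with $h_T\in H_T$ not all zero, and choose $T$ maximal with $h_T\neq0$. Take any injections $J,J'$ on $T$ with disjoint images, and fix distinct values on $S\setminus T$ that avoid both images. This is possible since $|S|+|T|\leq n$. The alternating sum of the relation over the tuples $J^E$ removes every term whose index set does not contain $T$, and leaves $\langle h_T,\Delta_{J,J'}\rangle=0$. Hence $h_T=0$, a contradiction.

The sum $\sum_{T\subsetneq S}\iota_TH_T$ is therefore direct. Comparing multiplicities, it is the whole part of $M_S$ of level less than $s$. By induction it also equals $\sum_{T\subsetneq S}\iota_TM_T$, so its orthogonal complement is $H_S$.
\end{proof}

A \textbf{partial injection} on $S$ is an injection $J$ whose domain is some $T\subseteq S$. For $f\in M_S$, we write $f[J]$ for the value at $J$ of the component of $f$ in $H_T$. Thus $f(I)=\sum_{T\subseteq S}f[I|_T]$.

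We also record what happens when an index is summed out. Let $|S|\leq n$, $h\in H_T$, $T\subseteq S$ and $a\in S$, and let $I$ be an injection on $S\setminus\{a\}$. Since $h$ is harmonic,
\begin{equation}\label{eq:sum}
\sum_{j\notin\im I}(\iota_Th)(I\cup\{a\mapsto j\})=
\begin{cases}
(n-|S|+1)\,h(I|_T)&\text{if }a\notin T,\\[2pt]
-\sum_{b\in S\setminus T}h\bigl(I|_{T\setminus\{a\}}\cup\{a\mapsto I(b)\}\bigr)&\text{if }a\in T.
\end{cases}
\end{equation}

\section{The Stable Range of Deep Permutation Equivariant Networks}

\subsection{The Harmonic Basis}

A set partition $\pi$ of $[l+r]$ is equivalent to the following data: the set partitions $\theta$ and $\theta'$ that it induces on the bottom and top rows, the subsets $T\subseteq\theta$ and $T'\subseteq\theta'$ of blocks that are joined to the other row, and a bijection $T\to T'$.

\begin{definition}
The \textbf{harmonic basis} matrix $Y_\pi\colon\Ten r\to\Ten l$ restricts a tensor to $M_\theta$, takes its component in $H_T$, pulls this back to $M_{\theta'}$ along $T\to T'\subseteq\theta'$, and extends the result by zero.
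\end{definition}

We call $X_\pi$ a \textbf{copy matrix} if every block of $\pi$ meets the top row. Such a matrix copies entries of its input and performs no summation. Pullbacks are copy matrices, and so are the restrictions and inclusions in \eqref{eq:patterns}.

\begin{proposition}\label{prop:basis}
Let $r,l\leq k$ and $n\geq2k$.
\begin{enumerate}
\item The $Y_\pi$ are a basis of $\Hom_{S_n}(\Ten r,\Ten l)$.
\item A product $Y_\pi Y_\rho$ is either zero or a harmonic basis matrix, by a rule that does not depend on $n$.
\item Each $X_\pi$ is a linear combination of the $Y_\rho$ whose coefficients are polynomials in $n$. For a copy matrix, the coefficients are constant.
\item The operator norm of $Y_\pi$ for the norm $\|\cdot\|_\infty$ is bounded independently of $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:patterns} and \eqref{eq:hoeffding}, $\Ten r$ is a direct sum of spaces $H_T$, one for each pair $(\theta,T)$. By Schur's lemma and \eqref{eq:hoeffding}, there are no non-zero equivariant maps $H_T\to H_{T'}$ unless $|T|=|T'|$, and in that case the bijections $T\to T'$ give a basis of them. This proves (1). The product $Y_\pi Y_\rho$ is zero unless the bottom pair of $\pi$ equals the top pair of $\rho$, in which case the bijections compose. This proves (2).

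The matrix $X_\pi$ restricts to $M_\theta$, pulls back to $M_\pi$, and sums out the blocks that miss the top row. By \eqref{eq:sum}, it sends $\iota_Th$ to a combination of pullbacks of $h$ with polynomial coefficients. For a copy matrix nothing is summed out. This proves (3).

For (4), let $f=\sum_T\iota_Th_T\in M_S$ and $m=\max_T\|h_T\|_\infty$. Given $U\subseteq S$, average $f$ over the indices outside $U$. The terms with $T\subseteq U$ are unchanged. In any other term we may average first over some $a\in T\setminus U$, and \eqref{eq:sum} bounds the result by $km/(n-k)$. Hence
\[
\Bigl\|\sum_{T\subseteq U}\iota_Th_T\Bigr\|_\infty\leq\|f\|_\infty+\frac{2^kk}{n-k}\,m .
\]
Inclusion--exclusion gives $m\leq2^k\|f\|_\infty+4^kkm/(n-k)$. So $m\leq2^{k+1}\|f\|_\infty$ for all but finitely many sizes, which is enough.
\end{proof}

The ingredients of this basis are classical. In particular, it is known that the algebras $\End_{S_n}(\Ten k)$, $n\geq2k$, are abstractly isomorphic \cite{halram}, and Sverdlov et al.\ \cite{sverdlov} have derived equivariant layers of low order from irreducible decompositions. Our concern is with how this particular isomorphism interacts with an activation function.

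\subsection{Networks and Their Activation Functions}

\begin{definition}
A \textbf{layer space} is a finite direct sum of spaces $\Ten r$ with $0\leq r\leq k$. A \textbf{network of order $k$} with activation $\sigma\colon\R\to\R$ is a finite composition of maps between layer spaces of two kinds:
\begin{enumerate}
\item affine layers, in which every block of the weight matrix and of the bias has the form $\sum_\pi\lambda_\pi Y_\pi$, where a bias is regarded as a map from $\Ten 0=\R$;
\item activation layers, which apply $\sigma$ entrywise to some summands and leave the others unchanged.
\end{enumerate}
Keeping the weights $\lambda_\pi$ fixed, a network $F$ defines a function $F_n$ at every size $n$. Its \textbf{architecture} consists of all of the above data except the values of the weights.
\end{definition}

At any one size, these include all of the networks of order at most $k$ in \cite{maron,pc}, with features, biases and residual connections. The choice of basis matters only when the size changes.

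A \textbf{$\sigma$-function} on $\R^d$ is an element of the smallest vector space of functions that contains the affine functions and is closed under $u\mapsto\sigma\circ u$. These are the functions that are computed by ordinary feedforward networks with skip connections.

\begin{definition}
A real analytic function $\sigma\colon\R\to\R$ that is even or odd is \textbf{free} if the following holds for all $d$. Whenever $u_1,\dots,u_s$ are non-constant $\sigma$-functions on $\R^d$ with $u_i\neq\pm u_j$ for $i\neq j$, no non-trivial linear combination of $\sigma(u_1),\dots,\sigma(u_s)$ is affine. An activation is \textbf{admissible} if it has the form $a+bt+c\,\sigma_0(c't)$, where $\sigma_0$ is free and $cc'\neq0$.
\end{definition}

\begin{proposition}\label{prop:free}
The functions $\tanh t$, $t\tanh t$ and $t\erf t$ are free. Hence tanh is admissible, and so are
\[
\operatorname{sigmoid}(t)=\tfrac12+\tfrac12\tanh\tfrac t2,\qquad
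\operatorname{SiLU}(t)=\tfrac t2+\tfrac t2\tanh\tfrac t2,\qquad
\operatorname{GELU}(t)=\tfrac t2+\tfrac t2\erf\tfrac t{\sqrt2}.
\]
\end{proposition}

The proof does not involve the symmetric group. It is given in full in the Supplementary Material.

\subsection{Coincidences between Neurons}\label{sec:coincide}

For a free activation, the only source of cancellation is a pair of neurons whose inputs agree up to sign. Each neuron carries at most $k$ indices, so a pair carries at most $2k$. The following lemma uses one further point of $[n]$, and it is the only place where the bound $2k+1$ is needed.

\begin{lemma}\label{lem:support}
Let $n\geq2k+1$ and $|T|\leq k$, and let $A,B\subseteq[n]$ have at most $k$ elements each. The functionals $h\mapsto h(J)$ on $H_T$, where $J$ runs over the injections with $\im J\subseteq A$ or $\im J\subseteq B$, are linearly independent.
\end{lemma}

\begin{proof}
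Let $c\in M_T$ be orthogonal to $H_T$ and supported on these injections. We must show that $c=0$. Choose $z\in[n]\setminus(A\cup B)$.

Suppose that $\im J\subseteq A$ and $J(a)\notin B$ for some $a\in T$. Choose an injection $J'$ into $[n]\setminus A$ with $J'(a)=z$. If $E\neq\emptyset$, then $J^E$ takes a value outside $A$, and its value at $a$ lies outside $B$. So $c(J^E)=0$, and hence $c(J)=\langle c,\Delta_{J,J'}\rangle=0$.

By symmetry, $c$ is supported on injections into $A\cap B$. For such a $J$, any injection $J'$ into $[n]\setminus A$ gives $c(J)=\langle c,\Delta_{J,J'}\rangle=0$.
\end{proof}

For the rest of this subsection we fix a free $\sigma$, an input layer space and a size $n_0\geq2k+1$.

A \textbf{feature} $u$ with index set $S_u$, where $|S_u|\leq k$, consists of an equivariant map $u_n$ from the input space to $M_{S_u}$ for every size $n$. For an injection $I\colon S_u\to[n]$, the entry $u_n(I)$ is a real function of the input. An equation between features, written without a subscript, is meant to hold at \emph{every} size. A feature is \textbf{reduced} if it is not the pullback of a feature with a smaller index set. Every feature is the pullback of a reduced one.

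\begin{definition}
A feature $u$ is \textbf{expressible} in a finite list of features $t$ if
\begin{equation}\label{eq:expr}
u_n(L)=\sum_t\sum_\beta a_t(\beta)\,t_n[L\beta]\qquad\text{for all $n$ and $L$},
\end{equation}
where $\beta$ runs over the partial injections from $S_t$ to $S_u$ and the real numbers $a_t(\beta)$ do not depend on $n$.

A \textbf{list of atoms} begins with the constant feature $1$, whose index set is empty, and the components \eqref{eq:patterns} of the input. Each later member has the form $\sigma(v)$, where $v\neq0$ is reduced and is expressible in the earlier members.
\end{definition}

The term of \eqref{eq:expr} that is indexed by $\beta$ lies in $\iota_{\im\beta}H_{\im\beta}$. So the harmonic components of $u$ are found by grouping the terms according to $\im\beta$. This has two consequences. First, an affine layer takes expressible features to expressible features. Second, if an expressible feature is the pullback of $v$, then $v$ is expressible. Each atom is itself expressible, by \eqref{eq:hoeffding}. Note also that the entries of expressible features are $\sigma$-functions.

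For an atom $t=\sigma(v)$, let $\Gamma_t$ be the group of permutations $\gamma$ of $S_t$ with $\gamma^*v=\pm v$. Let $\varepsilon_t(\gamma)$ be this sign if $\sigma$ is odd, and $1$ if $\sigma$ is even. For the initial atoms, let $\Gamma_t$ be trivial. In all cases $\gamma^*t=\varepsilon_t(\gamma)t$, and so, by the uniqueness of harmonic components,
\begin{equation}\label{eq:sym}
t_n[J\gamma]=\varepsilon_t(\gamma)\,t_n[J]\qquad(\gamma\in\Gamma_t)
\end{equation}
for every partial injection $J$. We call the list \textbf{independent} if the functions $t_{n_0}(I)$ are linearly independent, where $t$ runs over the atoms and $I$ runs over representatives of the classes $I\Gamma_t$. The initial list is independent, since these functions are then $1$ and the coordinates of the input.

We now show that a coincidence at size $n_0$ has a cause that is present at every size.

\begin{proposition}\label{prop:key}
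Let $u$ and $u'$ be expressible in an independent list of atoms, and suppose that $u_{n_0}(I)=u'_{n_0}(I')$ for some $I$ and $I'$. Put $S=\im I\cap\im I'$, and let $\alpha$ and $\alpha'$ be the restrictions to $S$ of $I^{-1}$ and $I'^{-1}$. Then there is a feature $w$ with index set $S$ such that $u=\alpha^*w$ and $u'=\alpha'^*w$.
\end{proposition}

\begin{proof}
Let $a_t$ and $a'_t$ be coefficients for $u$ and $u'$ in \eqref{eq:expr}. By \eqref{eq:sym}, we may average them over $\Gamma_t$ without changing $u$ or $u'$. So we assume that $a_t(\beta\gamma)=\varepsilon_t(\gamma)a_t(\beta)$ for $\gamma\in\Gamma_t$, and likewise for $a'_t$. For a partial injection $J$ from $S_t$ to $[n_0]$, put
\[
c_t(J)=a_t(I^{-1}J)-a'_t(I'^{-1}J),
\]
where the first term is read as $0$ unless $\im J\subseteq\im I$, and the second as $0$ unless $\im J\subseteq\im I'$. At size $n_0$, define $z_t\in M_{S_t}$ by
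\[
\langle z_t,f\rangle=\sum_Jc_t(J)f[J]\qquad(f\in M_{S_t}).
\]
The symmetry of $c_t$ gives $z_t(L\gamma)=\varepsilon_t(\gamma)z_t(L)$. Hence
\[
0=u_{n_0}(I)-u'_{n_0}(I')=\sum_t\langle z_t,t_{n_0}\rangle=\sum_t|\Gamma_t|\sum_Lz_t(L)\,t_{n_0}(L),
\]
where $L$ runs over representatives of the classes $L\Gamma_t$. Since the list is independent, every $z_t$ is zero.

Take $f=\iota_Th$ with $T\subseteq S_t$ and $h\in H_T$. We get $\sum_Jc_t(J)h(J)=0$, where $J$ runs over the injections with domain $T$. Lemma~\ref{lem:support}, with $A=\im I$ and $B=\im I'$, shows that $c_t=0$.

It follows that $a_t(\beta)=0$ unless $\beta=\alpha J$ for a partial injection $J$ into $S$, that the same holds for $a'_t$ and $\alpha'$, and that $a_t(\alpha J)=a'_t(\alpha'J)$. These common values are the coefficients of the required feature $w$.
\end{proof}

Taking $u'$ to be a constant $c$, with empty index set, we obtain the following special case:
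\begin{equation}\label{eq:const}
\text{if $u$ is expressible and $u_{n_0}(I)$ is the constant function $c$ for some $I$, then $u=c$.}
\end{equation}

\begin{proposition}\label{prop:step}
If $u$ is expressible in an independent list of atoms, then $\sigma(u)$ is expressible in an independent list that is obtained by appending at most one atom.
\end{proposition}

\begin{proof}
Write $u$ as the pullback of a reduced feature $v$, which is expressible. Since $\sigma$ commutes with pullbacks, it is enough to express $\sigma(v)$. If some $v_{n_0}(I)$ is constant, then $\sigma(v)$ is constant by \eqref{eq:const}, and we are done. So assume that none is.

Suppose that $v'$ is reduced and expressible, and that $v_{n_0}(I)=\pm v'_{n_0}(I')$. Apply Proposition~\ref{prop:key} to $v$ and $\pm v'$. As both are reduced, $\alpha$ and $\alpha'$ are bijections. Therefore
\begin{equation}\label{eq:match}
I'=I\gamma\quad\text{and}\quad v=\pm\gamma^*v'\quad\text{for a bijection }\gamma\colon S_{v'}\to S_v .
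\end{equation}
If this happens for an atom $\sigma(v')$ in the list, then $\sigma(v)=\pm\gamma^*\sigma(v')$ is already expressible.

Otherwise, append $t=\sigma(v)$. By \eqref{eq:match} with $v'=v$, the functions $v_{n_0}(I)$ that come from different classes $I\Gamma_t$ are distinct up to sign. By assumption, they are non-constant and are distinct up to sign from the corresponding functions $v'_{n_0}(I')$ of the earlier atoms $\sigma(v')$. The latter are non-constant and distinct up to sign among themselves, because the earlier list is independent. Since $\sigma$ is free, the new list is independent.
\end{proof}

\subsection{One Size Determines Every Size}

Propositions~\ref{prop:key} and~\ref{prop:step} together give our main result.

\begin{theorem}[Stable Range of Deep Networks]\label{thm:main}
Let $\sigma$ be admissible; for example, let it be tanh, sigmoid, SiLU or GELU. Let $F$ and $F'$ be networks of order $k$ with activation $\sigma$ and with the same input and output spaces. Their depths, widths and weights are arbitrary. If $F_{n_0}=F'_{n_0}$ on a non-empty open set of inputs for one size $n_0\geq2k+1$, then $F_n=F'_n$ for every $n\geq2k$.
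\end{theorem}

\begin{proof}
By analyticity, $F_{n_0}=F'_{n_0}$ everywhere. The identity matrix and the all-ones bias are sums of copy matrices, so their harmonic weights do not depend on $n$. An activation layer for $a+bt+c\,\sigma_0(c't)$ is therefore a network with activation $\sigma_0$, and we may assume that $\sigma$ is free.

By \eqref{eq:patterns}, the output of each layer is a finite collection of features. We pass through the layers of $F$, and then those of $F'$, starting from the initial list of atoms. Affine layers preserve expressibility, and Proposition~\ref{prop:step} deals with activation layers, one feature at a time. At the end, every component $u$ of $F-F'$ is expressible in a single independent list. Since $u_{n_0}=0$, \eqref{eq:const} gives $u=0$.
\end{proof}

Thus a function that is computed by a network of order $k$ at a size $n_0\geq2k+1$ has a canonical extension to all sizes, whichever network is used to compute it. For $n_0,n\geq2k+1$, the map $F_{n_0}\mapsto F_n$ is a well-defined bijection that respects sums and composition.

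\subsection{A Note on the Relationship between $n$, $k$ and $\sigma$}

The weights of a single linear layer are determined at $n=2k$. For deep networks this is false, so the threshold in Theorem~\ref{thm:main} is exact.

\begin{proposition}\label{prop:sharp}
For every $k\geq1$ and every admissible $\sigma$, there is a network $F$ of order $k$ with one hidden layer such that $F_{2k}=0$ and $F_n\neq0$ for all $n>2k$.
\end{proposition}

\begin{proof}
Let the input be $x\in\R^n$, with mean $\bar x$. For an injection $I\colon[k]\to[n]$, put $v(I)=\sum_{a=1}^k(x_{I(a)}-\bar x)$. This is a sum of $k$ harmonic basis matrices applied to $x$. A free function is not a polynomial, so there is a number $b$ with $\sigma'''(b)\neq0$. Let $F_n(x)$ be the mean over $I$, that is, the component in $H_\emptyset$, of
\[
\sigma(b+v(I))-\sigma(b-v(I)).
\]
If $n=2k$, then replacing $\im I$ by its complement negates $v(I)$, so $F_n=0$. If $n>2k$, put $q=k/n$. Taylor expansion gives
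\[
F_n(se_1)=\tfrac13\sigma'''(b)\,q(1-q)(1-2q)\,s^3+O(s^5),
\]
which is not identically zero.
\end{proof}

The hypothesis on the activation cannot be dropped either.

\begin{proposition}\label{prop:relu}
Let $\sigma$ be ReLU or a polynomial of degree at least two. For every $N\geq2$ there is a network of order one with $F_n=0$ for all sizes $n\leq N$ and $F_{N+1}\neq0$.
\end{proposition}

\begin{proof}
For ReLU, choose non-negative tent functions $\phi_0,\dots,\phi_N$ with disjoint supports, and take $F_n(x)=\min_i\frac1n\sum_j\phi_i(x_j)$. This is non-zero exactly when each $\phi_i$ is positive at some $x_j$.

For a polynomial, finite differences of $\sigma$ produce $t^2$, and hence products. Take $F_n(x)$ to be the determinant of the matrix $\bigl(\frac1n\sum_jx_j^{a+b}\bigr)_{0\leq a,b\leq N}$. This is non-zero exactly when $x$ has at least $N+1$ distinct entries.
\end{proof}

\subsection{Uniqueness of the Transfer Rule}

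Fix sizes $n_0\geq2k+1$ and $n$. A \textbf{transfer rule} $\tau$ is a family of linear maps, one for each $r,l\leq k$, from the weight matrices at size $n_0$ to those at size $n$, which sends each copy matrix to the copy matrix with the same diagram. Keeping the coefficients in the orbit basis or the diagram basis, with either sums or means, gives a transfer rule. By Proposition~\ref{prop:basis}, so does keeping the coefficients in the harmonic basis. We call a rule \textbf{consistent} if, when it is applied to every weight matrix and bias, it takes networks that agree at size $n_0$ to networks that agree at size $n$.

\begin{theorem}\label{thm:unique}
For an admissible activation, the harmonic rule is the only consistent transfer rule.
\end{theorem}

\begin{proof}
The harmonic rule $\eta$ is consistent by Theorem~\ref{thm:main}. Let $\tau$ be any consistent rule. Consecutive linear layers agree with their product, so
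\begin{equation}\label{eq:bimodule}
\tau(PWP')=P\,\tau(W)\,P'
\end{equation}
whenever $P$ and $P'$ are sums of copy matrices. The same holds for $\eta$. By \eqref{eq:patterns}, it is therefore enough to prove that $\tau(W)=\eta(W)$ for equivariant maps $W\colon M_S\to M_{S'}$. We use induction on $|S|$.

Suppose first that $|S'|<|S|$. The equivariant map $\tau(W)-\eta(W)$ vanishes on $H_S$, because $M_{S'}$ has no constituent of level $|S|$. It vanishes on $\iota_TM_T$ for each $T\subsetneq S$, by \eqref{eq:bimodule} and the inductive hypothesis for $W\iota_T$. So it is zero.

In particular, $\tau$ and $\eta$ agree on the maps $D_T\colon M_S\to M_T$, $T\subsetneq S$, that take harmonic components. The remaining component is $D_S=1-\sum_{T\subsetneq S}\iota_TD_T$. By Proposition~\ref{prop:basis}, every $W$ is a linear combination of maps $PD_T$, where $T\subseteq S$ and $P$ is a pullback. Now \eqref{eq:bimodule} completes the induction.
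\end{proof}

\subsection{Size Generalisation from Finitely Many Samples}

We now replace exact agreement on an open set by approximate agreement on a finite training set. We use two known facts about real analytic functions.

\begin{itemize}
\item \emph{Finite witnesses} \cite{sontag,amir}. If $g\colon\R^D\times\R^e\to\R$ is real analytic, then, for almost every $(x_1,\dots,x_{D+1})$, every $z$ with $g(z,x_i)=0$ for all $i$ satisfies $g(z,x)=0$ for all $x$.
\item \emph{{\L}ojasiewicz's inequality} \cite{bm}. If $E\colon\R^D\to\R$ is real analytic with non-empty zero set $Z$, then for every compact set there are $K,\kappa>0$ such that $\operatorname{dist}(z,Z)\leq K|E(z)|^\kappa$ on that set.
\end{itemize}

\begin{theorem}[Size Generalisation]\label{thm:bound}
Fix an admissible activation, an architecture of order $k$ with $p$ weights, and a size $n_0\geq2k+1$. Write $F^\lambda$ for the network with weights $\lambda\in\R^p$. For almost every choice of inputs $x_1,\dots,x_{2p+1}$ of size $n_0$, and for every $R>0$, there are $K,\kappa>0$ such that
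\[
\sup_{n\geq2k}\ \sup_{\|x\|_\infty\leq R}\bigl\|F^\lambda_n(x)-F^{\lambda'}_n(x)\bigr\|_\infty
\leq K\Bigl(\sum_{i=1}^{2p+1}\bigl\|F^\lambda_{n_0}(x_i)-F^{\lambda'}_{n_0}(x_i)\bigr\|_2^2\Bigr)^{\kappa}
\]
for all $\lambda,\lambda'\in[-R,R]^p$.
\end{theorem}

\begin{proof}
Let $E(\lambda,\lambda')$ be the sum on the right. Apply the first fact to $\|F^\lambda_{n_0}(x)-F^{\lambda'}_{n_0}(x)\|_2^2$, with $D=2p$. Together with Theorem~\ref{thm:main}, it shows that, for almost every choice of inputs, the zero set of $E$ is
\begin{equation}\label{eq:Z}
Z=\{(\lambda,\lambda'):F^\lambda_n=F^{\lambda'}_n\text{ for all }n\geq2k\}.
\end{equation}
Given $(\lambda,\lambda')\in[-R,R]^{2p}$, let $(\mu,\mu')$ be a nearest point of $Z$. Since $0\in Z$, this point lies in a ball that depends only on $R$ and $p$.

By Proposition~\ref{prop:basis}(4), and because $\sigma$ is Lipschitz on bounded intervals, induction over the layers shows the following. For weights in this ball and $\|x\|_\infty\leq R$, every entry of every layer is bounded and is Lipschitz in the weights, with constants that do not depend on $n$ or $x$. Since $F_n^\mu=F_n^{\mu'}$,
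\[
\|F^\lambda_n(x)-F^{\lambda'}_n(x)\|_\infty
\leq\|F^\lambda_n(x)-F^{\mu}_n(x)\|_\infty+\|F^{\mu'}_n(x)-F^{\lambda'}_n(x)\|_\infty
\leq K_0\operatorname{dist}\bigl((\lambda,\lambda'),Z\bigr),
\]
where $K_0$ does not depend on $n$. {\L}ojasiewicz's inequality completes the proof.
\end{proof}

In particular, if the target is computed by the architecture, then any bounded sequence of weights whose training loss tends to zero converges to the target on all bounded inputs, uniformly in the size. The test inputs need not resemble the training inputs.

\subsection{Networks in the Orbit and Diagram Bases}

Theorem~\ref{thm:main} also has a consequence for the parametrisations that are already in use. In a \textbf{rational parametrisation}, each weight multiplies a fixed combination of the $X_\pi$ whose coefficients are rational functions of $n$ with no poles in $[2k,\infty)$. This covers the orbit and diagram bases, with sums or with means.

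\begin{theorem}\label{thm:rational}
Let $\sigma$ be tanh, sigmoid, SiLU or GELU. For every architecture of order $k$ with a rational parametrisation, there is a number $N$, independent of the weights, with the following property. Two networks with this architecture that agree at $N$ different sizes $n\geq2k+1$ agree at every size.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:basis}(3), the network with weights $\omega$ has harmonic weights $\Lambda(n,\omega)$ at size $n$, where $\Lambda$ is linear in $\omega$ and is rational in $n$ with no poles in $[2k,\infty)$. Let $Z$ be as in \eqref{eq:Z}, and put
\[
C_{\omega,\omega'}=\{y\in[2k,\infty):(\Lambda(y,\omega),\Lambda(y,\omega'))\in Z\}.
\]
By Theorem~\ref{thm:main}, the two networks agree at a size $n\geq2k+1$ exactly when $n\in C_{\omega,\omega'}$.

By the same theorem, $Z$ is defined by the single condition $F^\lambda_{2k+1}=F^{\lambda'}_{2k+1}$. It is therefore definable in the real field with $\exp$ and $\erf$, which is o-minimal \cite{speissegger}. In an o-minimal structure, the members of a definable family of subsets of $\R$ have a bounded number of connected components \cite{vdd}. Let $N$ exceed this bound for the family $C_{\omega,\omega'}$. If $C_{\omega,\omega'}$ contains $N$ points, then it contains an interval. As it is the common zero set of a collection of analytic functions of $y$, it is then all of $[2k,\infty)$.
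\end{proof}

For the orbit basis with sums, $N$ must grow with the width: one layer can compute the number $n$, and a wide hidden layer can then take prescribed values at any finite set of sizes. For ReLU no such $N$ exists, as the functions $\max(n-c,0)$ show.

\subsection{General Procedure and Examples}

Procedure 1 describes how to apply our results to a network that has already been trained.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Procedure 1: How to Extend a Network of Order $k$ from Size $n_0\geq2k+1$ to Size $n$.}
\begin{enumerate}
\item Train the network at size $n_0$, in any basis.
\item Use \eqref{eq:sum} to write each weight matrix and bias as $\sum_\pi\lambda_\pi Y_\pi$.
\item Keep the weights $\lambda_\pi$, and replace each $Y_\pi$ by the harmonic basis matrix of the same diagram at size $n$.
\end{enumerate}
For an admissible activation, the result depends only on the function that was learned in Step 1.
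\end{minipage}}
\end{center}

\begin{example}
Let $k=1$. The two harmonic basis matrices from $\R^n$ to $\R^n$ send $x$ to $(x_i-\bar x)_i$ and to $(\bar x)_i$. The harmonic rule is therefore mean pooling, and a Deep Sets network \cite{zaheer} with mean pooling and an admissible activation is determined by its values on sets of three elements.

Sum pooling is not consistent. Let $U$ be the all-ones matrix. The network $U\sigma(Ux)-n_0\,\sigma(Ux)$ computes $(n-n_0)\sigma(Ux)$, which vanishes at size $n_0$ and at no other size.
\end{example}

\begin{example}
Let $k=2$, and let $A$ be an $n\times n$ matrix. Its diagonal is decomposed as in the previous example. Let $a$ be the mean of its off-diagonal entries, and put $r_i=\sum_{j\neq i}(A_{ij}-a)$ and $c_i=\sum_{j\neq i}(A_{ji}-a)$. For $i\neq j$, the harmonic decomposition is $A_{ij}=a+g_i+h_j+B_{ij}$, where
\[
g_i=\frac{(n-1)r_i+c_i}{n(n-2)},\qquad h_i=\frac{(n-1)c_i+r_i}{n(n-2)}.
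\]
The fifteen harmonic basis matrices consist of four that act on the two scalar components, nine that act on the three vector components, and the two maps that send $A$ to $B$ and to $B^{\mathsf T}$. Networks that are built from these layers are determined by weighted graphs on five vertices. The same holds for undirected graphs, since symmetrising the input is a combination of copy matrices.

Here $g_i$ mixes row sums and column sums in the ratio $(n-1):1$, which depends on $n$. So, from order two onwards, replacing sums by means in the orbit or diagram basis does not give the harmonic rule, and by Theorem~\ref{thm:unique} it is not consistent.
\end{example}

\subsection{Equivariance to Local Symmetries}

Theorem~\ref{thm:main} extends to the layers for $S_{n_1}\times\dots\times S_{n_m}$ that are described in \cite{pc}. Suppose that the $i$th factor has order at most $k_i$, and use Kronecker products of harmonic basis matrices. Index sets now have $m$ parts, and all injections respect the parts. The decomposition \eqref{eq:hoeffding} is replaced by the tensor product of the decompositions of the factors. The functionals in Lemma~\ref{lem:support} become tensor products of the functionals for the factors, so they remain independent. The rest of Section~\ref{sec:coincide} and the proof of Theorem~\ref{thm:main} are unchanged. Hence agreement at one tuple of sizes with $n_i\geq2k_i+1$ for all $i$ implies agreement at all sizes. For example, deep networks that are built from the mean-pooled matrix layers of Hartford et al.\ \cite{hartford} with an admissible activation are determined by $3\times3$ matrices.

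\subsection{Limitations and Discussion}

Theorem~\ref{thm:bound} compares two networks with the same architecture. It says nothing about targets outside the model class, or about whether an optimiser will reach a small loss. Its constants are not explicit, and they must depend on the architecture and on $R$, because admissible activations can approximate the networks of Proposition~\ref{prop:relu}. Effective constants would be needed before training at size $2k+1$ could be recommended in practice. The training inputs must also have real entries, since there are only finitely many unweighted graphs of a given size.

Layers that multiply features together are excluded, as they allow the determinant in Proposition~\ref{prop:relu} to be computed. Our method also leaves open the softplus function $s(t)=\log(1+e^t)$, whose neurons satisfy further identities such as $s(s(t))=\log2+s(t-\log2)$.

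\section{Conclusion}

We have shown that deep permutation equivariant networks of order $k$ with tanh, sigmoid, SiLU or GELU activations have the stable range $n\geq2k+1$. In this range, the function that is computed at one size determines the function at every size, provided that the weights are carried across in the harmonic basis, and no other transfer rule achieves this. The same fact gives a size generalisation bound from finitely many small inputs. Schur--Weyl duality therefore tells us both what the weight matrices are and how they should change with $n$.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\section{Proof of Proposition~\ref{prop:free}}

We use the method of comparing poles and degrees from the theory of integration in finite terms \cite{rosenlicht}.

\subsection{Preliminaries}

Finitely many analytic functions that are non-constant and distinct up to sign remain so on the line through two generic points. So we may take $d=1$, with variable $x$. Define vector spaces
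\[
A_{-1}=\R,\qquad A_0=\R+\R x,\qquad A_{l+1}=A_l+\operatorname{span}\sigma(A_l).
\]
Their union is the space of $\sigma$-functions. For $l\geq0$, let $N_l$ contain one element from each pair $\pm u$ in $A_l\setminus A_{l-1}$, so that $A_{l+1}=A_l+\operatorname{span}\sigma(N_l)$. It is enough to prove, for every $l\geq0$, that
\begin{equation}\label{eq:goal}
\text{the functions $\sigma(u)$, $u\in N_l$, are linearly independent modulo $A_l$.}
\end{equation}
Indeed, given a non-trivial affine combination as in the definition of freeness, take the largest $l$ for which some $\pm u_i\in N_l$ occurs in it. All of the terms from smaller $l$ lie in $A_l$, which contradicts \eqref{eq:goal}.

We work in the field of fractions of the real analytic functions on $\R$, with the derivation $y\mapsto y'$. Its field of constants is $\R$. Let $K$ be a subfield that contains $\R$ and is closed under the derivation. The Kolchin--Ostrowski theorem \cite{kolchin} gives the following.
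\begin{enumerate}
\item[(KO1)] Non-zero elements $z_i$ with $z_i'/z_i\in K$ are algebraically independent over $K$, unless some product $\prod z_i^{m_i}$ with integer exponents, not all zero, lies in $K$.
\item[(KO2)] Elements $y_i$ with $y_i'\in K$ are algebraically independent over $K$, unless some non-trivial real linear combination of them lies in $K$.
\end{enumerate}

By the degree of a rational function, we mean the total degree of its numerator minus that of its denominator.

\begin{lemma}\label{lem:poles}
Let $w=(w_i)$ be algebraically independent over $K$, and let $p\in K[w]$ be irreducible. Suppose that either
\begin{enumerate}
\item[(a)] $w_i'\in K$ for all $i$, or
\item[(b)] $w_i'/w_i\in K$ for all $i$, and $p$ is not a monomial.
\end{enumerate}
If $y\in K(w)$ has a pole of order $m\geq1$ at $p$, then $y'$ has a pole of order $m+1$ at $p$. For every non-zero $y\in K(w)$, the quotient $y'/y$ has at most a simple pole at $p$ and has degree at most $0$.
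\end{lemma}

\begin{proof}
The derivation preserves $K[w]$ and does not raise degrees. The claims about $y'/y$ follow by factorising $y$. The claim about $y'$ follows once we know that $p$ does not divide $p'$. Suppose that it does, so that $p'=ap$ with $a\in K$.

In case (a), scale $p$ so that some monomial of top degree has coefficient $1$. This monomial has coefficient $0$ in $p'$. So $a=0$ and $p\in\R$, a contradiction. In case (b), every term $q$ of $p$ satisfies $q'=aq$. The ratio of two different terms is then a real constant, which contradicts algebraic independence.
\end{proof}

\subsection{The Functions $\tanh t$ and $t\tanh t$}

Put $K_0=\R(x)$ and $K_{l+1}=K_l(e^u:u\in A_l)$. By induction, $K_l$ is closed under the derivation and contains $A_l$. We prove \eqref{eq:goal} together with the statement
\begin{equation}\label{eq:Pl}
e^u\notin K_l\qquad\text{for all }u\in A_l\setminus A_{l-1}.
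\end{equation}
This is clear for $l=0$. Assume it for some $l$, and let $f=\sum_ic_i\sigma(u_i)$ be a non-empty sum with distinct $u_i\in N_l$ and non-zero real $c_i$.

Take any finitely generated subgroup of $A_l/A_{l-1}$ that contains the classes of the $u_i$. It is free abelian. Lift a basis of it to $v_1,\dots,v_m\in A_l$, and put $z_j=e^{v_j}$. By \eqref{eq:Pl} and (KO1), the $z_j$ are algebraically independent over $K_l$. We have $e^{2u_i}=b_iz^{a_i}$, with $b_i\in K_l^\times$ and $0\neq a_i\in\mathbb Z^m$, and
\[
\sigma(u_i)=g_i\Bigl(1-\frac{2}{1+b_iz^{a_i}}\Bigr),
\]
where $g_i\in K_l^\times$ is $1$ or $u_i$. So, among the primes of the Laurent ring $K_l[z^{\pm1}]$, the poles of $\sigma(u_i)$ are exactly the factors of $1+e^{2u_i}$.

We claim that some prime divides exactly one of the elements $1+e^{2u_i}$. Suppose that $p$ divides both $1+e^{2u_i}$ and $1+e^{2u_j}$. The residue field at $p$ has transcendence degree $m-1$ over $K_l$, and in it both $z^{a_i}$ and $z^{a_j}$ lie in $K_l$. Hence $ra_i=sa_j$ for some non-zero integers $r$ and $s$. Then $e^{2(ru_i-su_j)}$ lies in $K_l$ and is congruent to $\pm1$ modulo $p$, so it equals $\pm1$. As it is a positive function, $ru_i=su_j$.

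It is therefore enough to consider those $u_i$ that are rational multiples of $u_1$. They generate a cyclic group, so we can write them as $\pm m_iv$, where the $m_i$ are distinct positive integers and $\zeta=e^{2v}$ is a non-constant Laurent monomial over $K_l$. Up to a unit, $1+e^{2u_i}$ equals $1+\zeta^{m_i}$. Let $M$ be the largest of the $m_i$. The cyclotomic polynomial $\Phi_{2M}(\zeta)$ is not a unit in the Laurent ring. It divides $1+\zeta^M$, and it is coprime in $\mathbb Q[\zeta]$ to $1+\zeta^{m_i}$ whenever $m_i<M$. Any of its prime factors $p$ proves the claim.

So $f$ has a pole at $p$. In particular $f\notin K_l$, which proves \eqref{eq:goal} for $l$.

Finally, every $u\in A_{l+1}\setminus A_l$ is such a sum $f$ plus an element of $A_l$. Suppose that $y=e^u\in K_{l+1}$. We can choose the subgroup above so large that $y\in K_l(z)$. By Lemma~\ref{lem:poles}, $u'$ has a pole of order at least two at $p$, whereas $y'/y=u'$ has at most a simple pole. This contradiction proves \eqref{eq:Pl} for $l+1$.

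\subsection{The Function $t\erf t$}

After scaling, $\sigma(t)=tE(t)$, where $E(t)=\int_0^te^{-s^2}\,ds$. Put $L_{-1}=\R$, $K_0=\R(x)$ and
\[
L_l=K_l(e^{-u^2}:u\in N_l),\qquad K_{l+1}=L_l(E(u):u\in N_l).
\]
These fields are closed under the derivation, and $A_l\subseteq K_l$. We prove by induction on $l$ that
\begin{equation}\label{eq:Ql}
\text{the elements $E(u)$, $u\in N_l$, are algebraically independent over $L_l$.}
\end{equation}
This implies \eqref{eq:goal}, since $\sigma(u)=uE(u)$ and $u\in L_l^\times$.

Assume \eqref{eq:Ql} for all smaller indices. Then $K_l=L_{l-1}(w)$, where the generators $w$ are algebraically independent and have derivatives in $L_{l-1}$. For $l=0$ the only generator is $x$, and for $l\geq1$ the generators are $w_v=E(v)$, $v\in N_{l-1}$. Every $u\in A_l$ is a polynomial in $w$ of degree at most one, and its degree is one exactly when $u\notin A_{l-1}$. For $l\geq1$, its linear part has the form $\sum_vc_v\,v\,w_v$ with real $c_v$.

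\medskip\noindent\emph{Step 1: if $u_1,u_2\in N_l$ are distinct, then $e^{u_1^2-u_2^2}\notin K_l$.}
The function $q=u_1^2-u_2^2$ is the product of the non-zero elements $u_1\pm u_2$ of $A_l$, at least one of which has degree one. If $l=0$, then $q$ is a non-constant polynomial in $x$, so $e^q$ is not rational.

Let $l\geq1$. By the form of the linear parts, some monomial of top degree in $q$ has coefficient $bv$, where $0\neq b\in A_{l-1}$ and $v\in N_{l-1}$. This product has degree at least one in the generators of $K_{l-1}$, so it is not constant. The same monomial has coefficient $(bv)'\neq0$ in $q'$. Thus $q'$ has degree at least one in $w$. By Lemma~\ref{lem:poles}, it is not of the form $y'/y$ with $y\in K_l$.

\medskip\noindent\emph{Step 2: reduction to a single $u$.}
Suppose that \eqref{eq:Ql} fails. By (KO2), some non-trivial real combination $y=\sum_uc_uE(u)$ lies in $L_l$. Let $G$ be the multiplicative group generated by $K_l^\times$ and the $e^{-u^2}$, $u\in N_l$, and let $B$ be the ring of finite sums of elements of $G$. Then $L_l$ is the field of fractions of $B$, and $g'/g\in K_l$ for all $g\in G$.

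Elements of $G$ from distinct cosets of $K_l^\times$ are linearly independent over $K_l$. To see this, scale a shortest relation so that one of its terms is $1$, and differentiate. The resulting relation is shorter, so all of the terms are constant, which contradicts the distinctness of the cosets. Hence $B$ is graded by $G/K_l^\times$, and the derivation preserves the grading.

Since $y'=\sum_uc_uu'e^{-u^2}\in B$, the non-zero ideal $\{b\in B:by\in B\}$ is closed under the derivation. Choose a non-zero element of it with as few terms as possible, and scale it so that one term is $1$. Its derivative has fewer terms, so it is zero. The ideal thus contains a non-zero constant, and $y\in B$.

Fix $u$ with $c_u\neq0$. By Step 1, the terms of $y'$ lie in distinct homogeneous components. So the component of $y$ that contains $e^{-u^2}$ has the form $ge^{-u^2}$, where $g\in K_l$ satisfies
\begin{equation}\label{eq:risch}
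g'-2uu'g=c_uu'.
\end{equation}

\medskip\noindent\emph{Step 3: equation \eqref{eq:risch} has no solution in $K_l$.}
Both $u$ and $u'$ are non-zero polynomials in $w$, so $g\neq0$. If $g$ had a pole at an irreducible polynomial, then by Lemma~\ref{lem:poles} the term $g'$ would have a pole of higher order than the other two terms. So $g$ is a polynomial in $w$. But then $uu'g$ has degree $1+\deg u'+\deg g$, which exceeds the degrees of both $g'$ and $u'$. This contradiction proves \eqref{eq:Ql}, and completes the proof of Proposition~\ref{prop:free}. \qed

\end{document}
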